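# Which Swap Costs Admit a Diaconis–Graham Inequality?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kumar and Vassilvitskii generalized Kendall's tau and Spearman's footrule by giving each element a weight and each pair of elements a swap cost, which they required to be a metric. We ask for which swap costs the two distances stay within a constant factor of each other, uniformly over all element weights and all lists, with duplicates allowed.

We answer this for every symmetric nonnegative cost function. The only obstruction is a long approximate induced path: a sequence of elements that can be weighted so that consecutive pairs are expensive and all other pairs are nearly free. The best constant is at least linear and at most triply exponential in the length of the longest such path, and it can be exponential.

Consequently, the equivalence survives bounded multiplicative errors in the costs and raising the costs to any positive power. It holds whenever the cost matrices have a bounded number of positive eigenvalues. It fails, already on the real line, if swaps are free exactly when the two elements lie within a fixed positive distance.

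**General Terms.** Theory

**Keywords.** Permutation distances, Kendall tau, Spearman footrule, swap costs, induced paths

## 1. INTRODUCTION

Kendall's tau compares two rankings pair by pair. Spearman's footrule gives each element a score in each ranking and compares the scores. The Diaconis–Graham inequality [4] says that the second method, which keeps only $n$ numbers per ranking, recovers the first up to a factor of two.

Kumar and Vassilvitskii [10] extended both distances so that the price of a swap depends on the two elements swapped. Their formulas make sense for any nonnegative costs, but their comparison of the two distances assumes the triangle inequality. There are several reasons to want to drop it.

(1) *Common dissimilarities.* Cosine distance, squared Euclidean distance and symmetrized relative entropy are not metrics.

(2) *Estimation.* Costs are often known only up to a factor. The generalized footrule is built from differences of sums, so a small change in the costs can change an element's contribution by an unbounded factor. It is not evident that the equivalence survives such a change.

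(3) *Near-duplicates.* It is tempting to declare a swap free whenever the two results are sufficiently alike. Such a cutoff violates the triangle inequality.

This raises a question: what property of the costs makes the two distances equivalent?

### 1.1 Our contributions

We give a necessary and sufficient condition. For a symmetric nonnegative cost function $D$, let $\gamma(D)$ be the best constant in $K\le\gamma F$ over all element weights and all lists, with duplicates allowed. The opposite inequality $F\le 2K$ always holds. Let $\ell(D)$ be the largest $m$ for which some sequence of $m+1$ elements can be weighted so that consecutive pairs cost at least $1$ and all other pairs cost at most $1/m^2$. We prove that

$$\ell(D)/6\ \le\ \gamma(D)\ \le\ g(\ell(D))$$

for a universal function $g$. In particular, $\gamma(D)$ is finite exactly when $\ell(D)$ is.

Section 5 uses this to settle the three cases above. Our $g$ is triply exponential, so the theorem identifies the admissible costs but does not give practical constants. Under a triangle inequality relaxed by a factor $\beta$, the same method gives the better bound $O(\beta^2)$.

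## 2. RELATED WORK

The closest work is [10], which states a factor-three equivalence for metric costs. Its argument matches individual terms of the two distances and does not address cancellation inside the absolute values of the footrule. We do not use that result, and for metrics our constants are much larger than three.

Inequalities of Diaconis–Graham type are also known for top-$k$ lists [8], rankings with ties [7], monotone position weights [2], and additive element weights with a different footrule [3]. Each treats one family of distances. Piek and Petrov [11] study the geometry of Kendall's tau under an arbitrary nonnegative cost matrix. We know of no earlier characterization of the costs for which it is equivalent to the footrule.

Our proof is related to the problem of finding long induced paths in graphs that have long paths, which goes back to Galvin, Rival and Sands [9]; see also [5, 6]. The device in Lemma 8, jumping to the last neighbor before a long gap, is familiar from that literature. Those results assume that the graph is sparse or excludes some pattern. Here sparsity must be derived from the ratio $K/F$, and the costs may vary over arbitrarily many scales. The walk in Section 4.2 is the usual random path decomposition of a flow.

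## 3. BASIC DEFINITIONS

Let $K(\sigma,\tau)$ count the pairs that two rankings $\sigma,\tau\in S_n$ order differently, and let $F(\sigma,\tau)=\sum_i|\sigma(i)-\tau(i)|$.

**Theorem 1 (Diaconis–Graham [4]).** *For all $\sigma,\tau$, we have $K\le F\le 2K$.*

### 3.1 Swap costs

Let $U$ be a finite or infinite set of *types*. A *cost function* is any symmetric map $D:U\times U\to[0,\infty)$. An *instance* consists of elements $1,\dots,n$ with types $x_i\in U$ and weights $w_i>0$, together with two rankings $\sigma,\tau\in S_n$. Types may repeat.

Put $C_{ij}=w_iw_jD(x_i,x_j)$. Write $i\prec j$ if $\sigma(i)<\sigma(j)$ and $\tau(i)>\tau(j)$. This relation is transitive. From now on, $K$ and $F$ denote the generalized distances of [10]:

$$K=\sum_{i\prec j}C_{ij},\qquad F=\sum_i\Bigl|\sum_{j:\sigma(j)\le\sigma(i)}C_{ij}-\sum_{j:\tau(j)\le\tau(i)}C_{ij}\Bigr|.$$

Costs are attached to elements, so both distances are symmetric in $\sigma$ and $\tau$. The position weights of [10] enter as extra factors in the $w_i$ and need no separate treatment.

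Let $\mathrm{in}(i)=\sum_{j\prec i}C_{ij}$ and $\mathrm{out}(i)=\sum_{j\succ i}C_{ij}$. Then

$$K=\sum_i\mathrm{in}(i)=\sum_i\mathrm{out}(i),\qquad F=\sum_i|\mathrm{in}(i)-\mathrm{out}(i)|,\tag{1}$$

and hence $F\le2K$.

**Definition 2.** *Let $\gamma(D)$ be the least constant such that $K\le\gamma(D)F$ in every instance, or $\infty$ if there is none.*

**Example.** Take types $0,\dots,m$ with unit weights. Let consecutive types have cost $1$ and all other pairs cost $0$. If $\sigma$ lists them in order and $\tau$ in reverse, then $K=m$ and $F=2$.

### 3.2 Paths

A *weighted sequence* of length $m$ is a sequence of types $x_0,\dots,x_m$ with positive weights $w_0,\dots,w_m$. Write $c(s,t)=w_sw_tD(x_s,x_t)$. The values $c(r,r+1)$ are its *links*. The values $c(s,t)$ with $|s-t|\ge2$ are its *chords*.

**Definition 3.** *An $(m,\rho)$-path is a weighted sequence of length $m$ whose links are at least $1$ and whose chords are at most $1/\rho$. Let $\ell(D)$ be the supremum of the $m$ for which an $(m,m^2)$-path exists, with $\ell(D)=0$ if $D\equiv0$.*

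By truncation, $\ell(D)=\infty$ if and only if $(m,\rho)$-paths exist for all $m$ and $\rho$.

A *window* is an interval $J=[a,b]$ of positions in a weighted sequence. Its length is $b-a$, and $\theta(J)$ denotes its smallest link.

## 4. PROPERTIES

We first show that a long path forces $\gamma(D)$ to be large. The converse takes three steps. A random walk produces a sequence in which many chords are cheap. From it we extract a *staircase*, in which all chords are cheap relative to a varying scale. Finally, we remove the variation in scale.

### 4.1 Paths are obstructions

The links of a path may be very unequal, so it is not enough to reverse the path. We equalize the links using duplicates.

**Lemma 4.** *If $D$ has an $(m,m^2)$-path, then $\gamma(D)\ge m/6$.*

*Proof.* Multiply $w_1,\dots,w_m$ in turn by factors in $[1,2)$ so that every link becomes a power of two. Links remain at least $1$, and chords are at most $4/m^2$.

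Let $[a,b]$ be a window, and let $\kappa$ be a power of two not exceeding any of its links. We claim that there is an instance made of copies of the positions $a,\dots,b$ with the following properties.

(a) The copies of $s$ have type $x_s$ and equal weights summing to $w_s$.

(b) A copy of $s$ precedes a copy of $t$ in $\prec$ only if $s<t$.

(c) The total cost $E_{st}$ of these inversions is shared equally among the copies of $s$, and equally among the copies of $t$.

(d) $E_{s,s+1}=\kappa$, and $E_{st}\le c(s,t)$ for all $s<t$.

If $a=b$, take one element. Otherwise, let $\theta=c(r,r+1)$ be the smallest link of the window. By induction, build instances for $[a,r]$ and $[r+1,b]$ with $\theta$ in place of $\kappa$. Put the first before the second in $\sigma$, and after it in $\tau$. Every pair across the two parts is inverted, so $E_{st}=c(s,t)$ for $s\le r<t$. This proves the claim for $\kappa=\theta$.

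For smaller $\kappa$, take $k=\theta/\kappa$ replicas of this instance and divide all weights by $k$. List the replicas one after another, in the same order in both rankings. Each $E_{st}$ is multiplied by $k\cdot k^{-2}$, which proves the claim.

Apply the claim to $[0,m]$ with $\kappa=1$. Then $K\ge m$. By (1) and (c),

$$F=\sum_s\Bigl|\sum_{t<s}E_{ts}-\sum_{t>s}E_{st}\Bigr|\le2+2\binom m2\frac4{m^2}\le6.\qquad\square$$

### 4.2 A random walk on the inversions

Fix an instance with $K>0$. Let $\mu_i=\max(\mathrm{in}(i),\mathrm{out}(i))$ and $Z=\sum_i\mu_i\ge K$. Discard the elements with $\mu_i=0$, which changes neither distance. For elements $i,j$, put

$$c(i,j)=\frac{C_{ij}}{\mu_i\mu_j},\qquad T(i,j)=\frac{C_{ij}}{\mu_i}[i\prec j]=\mu_j\,c(i,j)\,[i\prec j].$$

Thus $c$ is the cost under the new weights $w_i/\mu_i$. The walk $X_0,X_1,\dots$ starts at $i$ with probability $\mu_i/Z$. It moves from $i$ to $j$ with probability $T(i,j)$ and stops with the remaining probability. It has three basic properties.

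(W1) *Domination.* Since $\sum_i\mu_iT(i,j)=\mathrm{in}(j)\le\mu_j$, we have $\Pr[X_r=i]\le\mu_i/Z$ for all $r$.

(W2) *Survival.* By (W1) and (1), the probability of stopping at any given step is at most $\sum_i(\mu_i-\mathrm{out}(i))/Z=F/(2Z)$. So if $K>NF$, the walk completes $N$ steps with probability greater than $1/2$.

(W3) *Reversal.* A trajectory $i_0\prec\dots\prec i_N$ has probability $Z^{-1}\prod_{r\le N}\mu_{i_r}\prod_{r<N}c(i_r,i_{r+1})$. Its reverse has the same probability in the instance with $\sigma$ and $\tau$ exchanged.

The next lemma says that a fixed element is seldom expensive compared with the current step of the walk.

**Lemma 5.** *Fix an element $x$, an integer $q\ge1$, and $\varepsilon>0$. Call step $r$ noisy if, for some $t$ with $r<t\le r+q$, the element $X_t$ exists, $x\prec X_t$, and*
$$c(x,X_t)>\varepsilon\,c(X_r,X_{r+1}).$$
*From any starting element, the expected number of noisy steps among any $a$ prescribed steps is at most $\sqrt{2qa/\varepsilon}$.*

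*Proof.* Let $\varphi(j)=c(x,j)[x\prec j]$, let $H=\sum_{k=0}^{q-1}T^k\varphi$, and let $\nu_j=\mu_jH(j)/\varepsilon$. We have $\sum_j\mu_j\varphi(j)=\mathrm{out}(x)/\mu_x\le1$. Hence (W1) gives $\sum_j\nu_j\le q/\varepsilon$.

Given $X_r=i$ and $X_{r+1}=j$, the expectation of $\sum_{r<t\le r+q}\varphi(X_t)$ is $H(j)$. By Markov's inequality, step $r$ is then noisy with probability at most $H(j)/(\varepsilon c(i,j))$. Therefore

$$\Pr[r\text{ is noisy}\mid X_r=i]\le o(i):=\sum_jo_{ij},\qquad\text{where }o_{ij}=\min(T(i,j),\nu_j).$$

The potential $\Phi(i)=\sum_{j:\sigma(j)\le\sigma(i)}\nu_j$ never decreases along the walk. Since $o_{ij}>0$ only when $\sigma(j)>\sigma(i)$, its expected increase in a step from $i$ is

$$\sum_jT(i,j)\bigl(\Phi(j)-\Phi(i)\bigr)\ \ge\ \sum_jo_{ij}\sum_{j':\sigma(j')\le\sigma(j)}o_{ij'}\ \ge\ \frac{o(i)^2}2.$$

The total increase is at most $q/\varepsilon$, so $\mathbf E\sum_ro(X_r)^2\le2q/\varepsilon$. The lemma follows by Cauchy–Schwarz. $\square$

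**Definition 6.** *In a weighted sequence, a window $[a,b]$ is $\varepsilon$-quiet for a position $s\le a$ if*
$$c(s,t)\le\varepsilon\,c(r,r+1)\quad\text{whenever }a\le r<t\le b.$$
*For $s\ge b$, use the same definition in the reversed sequence.*

If the links are positive and $\varepsilon<1$, a window of positive length that is quiet for $s$ does not contain $s$.

**Lemma 7.** *Let $0<\varepsilon<1$, and let $q_0\ge8/\varepsilon$ and $N\le2^{q_0-4}$ be positive integers. If $\gamma(D)>N$, there is a weighted sequence of length $N$ with positive links and the following property. For every $q\ge q_0$, every window of length $q^5$, and either endpoint $s$ of that window, the window contains a window of length $q$ that is $\varepsilon$-quiet for $s$.*

*Proof.* Run the walk on an instance with $K>NF$. Fix $s$ and $q\ge q_0$ with $s+q^5\le N$, and condition on $X_s=x$. Cut $[s,s+q^5]$ into $q$ stretches of length $q^4$. Cut each stretch into $q^3$ windows of length $q$.

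Say that a stretch *fails* if the walk completes it and none of its $q^3$ windows is quiet for $s$. By transitivity, $x\prec X_t$ for all $t>s$, so a failed stretch contains at least $q^3$ noisy steps. By Lemma 5, conditionally on the history up to its start, a stretch fails with probability at most

$$\sqrt{2q^5/\varepsilon}\,\big/\,q^3\le1/2.$$

Failure is determined by the end of the stretch. Hence all $q$ stretches fail with probability at most $2^{-q}$.

By (W3), the same bound applies to the event that the walk completes $N$ steps and the mirror-image failure occurs. Summing over both directions and all $s$ and $q$ gives at most $2N\cdot2^{1-q_0}\le1/4$. By (W2), some trajectory of length $N$ avoids all these events. With the weights $w_i/\mu_i$, it is the required sequence. $\square$

### 4.3 Staircases

The rest of the proof of the main theorem is deterministic. We begin with a selection rule that will be used three times. Write $h^{(m)}$ for the $m$-fold iterate of a function $h$ on the positive integers.

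**Lemma 8.** *Let $\rho>1$, and let $I$ be a window of length at least $h^{(m)}(1)$. Let $f(s,t)\ge0$ be defined for $s<t$ in $I$, with $f(t-1,t)\ge1$. Suppose that whenever $[s,s+h(n)]\subseteq I$, the interval $(s,s+h(n)]$ contains $n$ consecutive positions $t$ with $f(s,t)\le\rho^{-2m}$.*

*Then there are $p_0<\dots<p_m$ in $I$ such that, with $v_i=\rho^{m-i}$,*
$$v_iv_{i+1}f(p_i,p_{i+1})\ge1,\qquad v_iv_kf(p_i,p_k)\le1/\rho\quad(k\ge i+2).$$

*Proof.* Put $n_i=h^{(m-i)}(1)$ and $\eta_i=1/(v_iv_{i+1})$. Note that $\rho^{-2m}<\eta_i<1$ for $0\le i<m$. Let $p_0$ be the left end of $I$.

Given $[p_i,p_i+n_i]\subseteq I$, take the run of $n_{i+1}$ positions provided by the hypothesis. Let $p_{i+1}$ be the last position before this run with $f(p_i,p_{i+1})\ge\eta_i$. It exists because $p_i+1$ qualifies.

The $n_{i+1}$ positions following $p_{i+1}$ lie before or inside the run. So they lie in $[p_i,p_i+n_i]$ and satisfy $f(p_i,t)<\eta_i$. All later choices are made among them. Since $v_k\le v_{i+1}/\rho$ for $k\ge i+2$, both inequalities follow. $\square$

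**Definition 9.** *An $(M,R)$-staircase is a weighted sequence of length $M$ with thresholds $0<b_0\le\dots\le b_{M-1}$ such that*
$$c(s,s+1)\ge b_s,\qquad c(s,t)\le b_s/R\quad(t\ge s+2).$$

**Lemma 10.** *Let $M\ge1$ and $R>1$. Put $A=10^{M(M+1)}$ and $q_0=\max(A^3,\lceil8R^{2M}\rceil)$. If $\gamma(D)>q_0^A$, then $D$ has an $(M,R)$-staircase.*

*Proof.* Set $\varepsilon=R^{-2M}$, and define

$$h_q(n)=(n+q)^5,\qquad L(q)=h_q^{(M)}(1),\qquad N_0=q_0,\qquad N_{k+1}=L(2N_k)^5.$$

For $q\ge2$ we have $q\le L(q)\le q^{10^M}$. Hence $N_{k+1}\le N_k^{10^{M+1}}$, and $N:=N_M\le q_0^A\le2^{q_0-4}$. Take the sequence given by Lemma 7.

Read a window in one of its two directions. Call a link a *new low* if it is strictly smaller than all earlier links of the window; the first link counts as one. The window is *$q$-falling* in this direction if every $q$ consecutive links include a new low.

*Case 1: for some $q\ge q_0$, some window $I$ of length $L(q)$ is $q$-falling.* By symmetry, assume that the direction is left to right. Let $\vartheta_t$ be the smallest link of $I$ to the left of $t$, and put $f(s,t)=c(s,t)/\vartheta_t$. Then $f(t-1,t)\ge1$.

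Any window $[s,s+h_q(n)]\subseteq I$ contains a window of length $n+q$ that is quiet for $s$. Let $t$ be one of the last $n$ positions of this quiet window. The $q$ links preceding $t$ lie in the quiet window and include a new low, so their minimum is $\vartheta_t$. Thus $f(s,t)\le\varepsilon$.

Apply Lemma 8 with parameters $M$, $R$ and $h_q$, and multiply the weight at $p_i$ by $v_i$. The reversed sequence $p_M,\dots,p_0$ is then a staircase with thresholds $\vartheta_{p_M}\le\dots\le\vartheta_{p_1}$.

*Case 2: there is no such window, in either direction.* We first show that for $q\ge q_0$, every window of length $L(q)^5$ with endpoint $s$ contains a window $J\not\ni s$ of length $q$ such that

$$c(s,t)\le\varepsilon\,\theta(J)\quad\text{for all }t\in J.\tag{2}$$

Indeed, it contains a window of length $L(q)$ that is quiet for $s$. Read away from $s$, this quiet window is not $q$-falling, so it has $q$ consecutive links with no new low. Let these links form $J$. The smallest link of the quiet window before $J$ is at most $\theta(J)$, and quietness gives (2).

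Let $v_i=R^{M-i}$ and $\eta_i=1/(v_iv_{i+1})$, so that $\varepsilon<\eta_i<1$ for $0\le i<M$. Start with $I_0=[0,N]$ and $p_0=0$. We construct windows $I_i$ of length $N_{M-i}$ with endpoint $p_i$, and numbers $y_i$, such that $I_{i+1}\subseteq I_i\setminus\{p_i\}$ and

$$c(p_i,p_{i+1})\ge y_i\ge c(p_i,t)\quad\text{for }t\in I_{i+1}\setminus\{p_{i+1}\},\tag{3}$$

$$\theta(I_i)\le y_i/\eta_i\le\theta(I_{i+1}).\tag{4}$$

Given $I_i$ and $p_i$, choose $J\subseteq I_i$ of length $2N_{M-i-1}$ satisfying (2) for $s=p_i$. There are two possibilities.

(i) Suppose $\max_{t\in J}c(p_i,t)\ge\eta_i\theta(I_i)$. Let $y_i$ be this maximum, attained at $p_{i+1}$. Let $I_{i+1}\subseteq J$ be a window of length $N_{M-i-1}$ with endpoint $p_{i+1}$. Then (3) is immediate, and (4) follows from (2).

(ii) Otherwise, put $y_i=\eta_i\theta(I_i)$. Moving from $p_i$ toward $J$, let $p_{i+1}$ be the last position before $J$ with $c(p_i,p_{i+1})\ge y_i$. It exists because the neighbor of $p_i$ has cost at least $\theta(I_i)$, and so is not in $J$. Let $I_{i+1}$ extend from $p_{i+1}$ for $N_{M-i-1}$ steps in the same direction. It ends before or inside $J$, which gives (3). Since $I_{i+1}\subseteq I_i$, (4) holds too.

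Multiply the weight at $p_i$ by $v_i$. By (3) and (4), the sequence $p_0,\dots,p_M$ is a staircase with thresholds $y_i/\eta_i$. $\square$

### 4.4 Equivalence

It remains to make the thresholds equal.

**Lemma 11.** *Let $m\ge1$ and $\rho>1$. Put $h(n)=mn+3$, $M=h^{(m)}(1)\le(m+3)^m$, and $R=\rho^{2m}$. If $D$ has an $(M,R)$-staircase, then it has an $(m,\rho)$-path.*

*Proof.* Extend the thresholds by $b_{-1}=b_0$ and $b_{M+1}=b_M=b_{M-1}$. Let $d_r=b_r/b_{r-1}\ge1$. We use one of two rescalings:

$$u_r=\sqrt{b_{r-1}},\qquad u'_r=b_r\big/\sqrt{b_{r+1}}.$$

Put $f(s,t)=c(s,t)/(u_su_t)$ and $f'(s,t)=c(s,t)/(u'_su'_t)$. Both $u_ru_{r+1}$ and $u'_ru'_{r+1}$ are at most $b_r$, so $f$ and $f'$ are at least $1$ on links. For $t\ge s+2$,

$$\Bigl(\frac{u_su_t}{b_s}\Bigr)^2=\frac{d_{s+1}\cdots d_{t-1}}{d_s},\qquad\Bigl(\frac{u'_su'_t}{b_s}\Bigr)^2=\frac{d_{s+2}\cdots d_t}{d_{t+1}}.\tag{5}$$

Call $s<t$ a *record for $t$* if $d_s>d_r$ whenever $s<r<t$. If $s$ is not a record for $t$, then $t\ge s+2$, and the first identity in (5) gives $f(s,t)\le1/R$.

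Suppose that whenever $h(n)\le t\le M$, the interval $[t-h(n),t)$ contains $n$ consecutive non-records for $t$. Then Lemma 8 applies to $f$ on the reversed sequence.

Otherwise, there are $q$ and $t_0$ with $h(q)\le t_0\le M$ such that every $q$ consecutive positions of $[t_0-h(q),t_0)$ include a record for $t_0$. Let $I=[t_0-h(q),t_0-2]$, which has length $mq+1$. If $s,t\in I$ and $t\ge s+q+1$, then $[s+2,t]$ contains such a record $r$. As $r<t+1<t_0$, we have $d_r>d_{t+1}$. The second identity in (5) gives $f'(s,t)\le1/R$. So Lemma 8 applies to $f'$ on $I$, with the function $n\mapsto n+q$.

In either case, multiplying the selected weights by $v_i/u_{p_i}$ or $v_i/u'_{p_i}$, respectively, gives an $(m,\rho)$-path. $\square$

We can now prove the main result.

**Theorem 12 (Characterization).** *There is a nondecreasing function $g(\ell)=\exp\exp\exp O(\ell\log\ell)$ such that every symmetric nonnegative cost function $D$ satisfies*
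$$\ell(D)/6\le\gamma(D)\le g(\ell(D)),$$
*where $g(\infty)=\infty$. Thus $K$ and $F$ are within a constant factor of each other on all instances if and only if $\ell(D)<\infty$.*

*Proof.* The lower bound is Lemma 4. For the upper bound, suppose $\ell(D)$ is finite, and take $m=\ell(D)+2$ and $\rho=m^2$. Define $M,R$ as in Lemma 11, and $A,q_0$ as in Lemma 10. If $\gamma(D)>q_0^A$, these lemmas produce an $(m,m^2)$-path, which is impossible. Finally, $\log\log q_0^A=O(M^2)$ and $M\le(m+3)^m$. $\square$

The function $g$ cannot be a polynomial.

**Proposition 13.** *For $U=\{1,\dots,n\}$ and $D(x,y)=(1+|x-y|)^{-3}$, we have $\gamma(D)\ge(n-1)/16$ and $\ell(D)=O(\log n)$.*

*Proof.* Compare the natural order of $U$ with its reverse, using unit weights. Then $K\ge(n-1)/8$ and $F\le2\sum_{d\ge1}d(1+d)^{-3}\le2$.

Now take an $(m,m^2)$-path with $m\ge6$, and let $\lambda_s=1+|x_s-x_{s+1}|\in[1,n]$. The weights cancel in the inequality

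$$c(s,s+2)\,c(s+1,s+3)\le m^{-4}\,c(s,s+1)\,c(s+2,s+3).$$

The triangle inequality therefore gives $(\lambda_s+\lambda_{s+1})(\lambda_{s+1}+\lambda_{s+2})\ge9\lambda_s\lambda_{s+2}$. So every interior $\lambda_s$ is at least twice one of its neighbors. The sequence $(\lambda_s)$ thus consists of a part that at least doubles at each step, followed by a part that at least halves at each step. Hence $m=O(\log n)$. $\square$

## 5. DISCUSSION

Theorem 12 replaces a condition involving cancellation by one that only compares the sizes of costs. We now return to the cases raised in the Introduction.

### 5.1 Perturbed costs

**Corollary 14.** *Suppose $aD^p\le D'\le a'D^p$ entrywise, for constants $a,a',p>0$. Then $\gamma(D')$ is finite if and only if $\gamma(D)$ is finite.*

*Proof.* Replacing each weight $w$ by $w^p/\sqrt a$ turns an $(m,\rho)$-path for $D$ into an $(m,\rho^pa/a')$-path for $D'$. So $\ell(D)=\infty$ implies $\ell(D')=\infty$. The converse follows in the same way, with exponent $1/p$. $\square$

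### 5.2 Few positive eigenvalues

**Corollary 15.** *Let $k\ge1$. If every finite matrix $(D(x_s,x_t))_{s,t}$ has at most $k$ positive eigenvalues, then $\gamma(D)\le g(3k)$.*

*Proof.* Suppose there is an $(m,m^2)$-path with $m\ge3k+1$. Restrict the quadratic form $(c(s,t))$ to the vectors $e_{3i}+e_{3i+1}$ for $0\le i\le k$. The resulting matrix has diagonal entries at least $2$ and off-diagonal entries in $[0,4/m^2]$. It is strictly diagonally dominant, hence positive definite of order $k+1$. Positive weights do not change the number of positive eigenvalues, so this is a contradiction. $\square$

Cosine distance and squared Euclidean distance have $k=1$ in every dimension. The corollary also covers all nonnegative costs of bounded rank.

A symmetrized Bregman divergence $\langle x-y,\nabla\psi(x)-\nabla\psi(y)\rangle$ on $\mathbb R^d$ is a sum of $d+1$ kernels of the form $a(x)b(y)+b(x)a(y)$. Each has at most one positive eigenvalue, so $k\le d+1$. This includes symmetrized relative entropy on positive distributions over $d$ outcomes. That cost violates the triangle inequality by unbounded factors, as Bernoulli distributions with parameters $1/2$, $\delta$ and $e^{-1/\delta}$ show when $\delta\to0$.

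### 5.3 Relaxed triangle inequalities

Here the walk gives a much better constant than Theorem 12.

**Proposition 16.** *If $\beta\ge1$ and $D(x,z)\le\beta(D(x,y)+D(y,z))$ for all $x,y,z$, then $\gamma(D)=O(\beta^2)$.*

*Proof.* We use a standard four-point inequality for quasi-metrics (see [1]):

$$D(a,b)D(a',b')\le4\beta^2\max\{D(a,a')D(b,b'),\ D(a,b')D(b,a')\}.\tag{6}$$

To check it, assume by symmetry that $D(a,a')$ is the smallest of the four costs on the right. Then $D(a,b)\le2\beta D(b,a')$ and $D(a',b')\le2\beta D(a,b')$. Weights cancel in (6), so it also holds for $c$.

Put $\varepsilon=1/(256\beta^2)$ and $Q=\lceil10^5/\varepsilon\rceil$. Suppose some instance has $K>(3Q+4)F$, and run the walk for $3Q+4$ steps. Choose $\Delta$ independently and uniformly from $\{2,\dots,Q+1\}$. For $0\le i\le3$, let $a_i=X_{i\Delta}$, $b_i=X_{i\Delta+1}$ and $\theta_i=c(a_i,b_i)$. For $i<j$, consider the inequalities

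$$c(a_i,b_j),\ c(b_i,b_j)\le\varepsilon\theta_j,\qquad c(a_i,b_j),\ c(a_i,a_j)\le\varepsilon\theta_i.$$

Different values of $\Delta$ give different time lags. By (W1), Lemma 5 with $q=1$, and (W3), the probability that the walk survives and violates a given one of these 24 inequalities is at most $\sqrt{2/(\varepsilon Q)}$. These probabilities sum to less than $1/8$.

Next, for $s\le r<t$, (W1) gives the following bound on the expectation over surviving trajectories:

$$\mathbf E\,\frac{c(X_s,X_t)}{c(X_r,X_{r+1})}\le\frac1Z\sum_{x\prec z}\mu_xc(x,z)\sum_yT^{r-s}(x,y)\sum_{y'}\mu_{y'}T^{t-r-1}(y',z)\le\frac KZ\le1.$$

So the probability that the walk survives and $c(b_i,a_j)>32\theta_l$ for one of the four triples $i<l<j$ is at most $1/8$. By (W2), some surviving outcome avoids all these violations.

One of the triples $(i,l,j)=(0,1,2)$ and $(1,2,3)$ has $\theta_l\le\max(\theta_i,\theta_j)$. For this triple, both $c(a_i,a_j)c(b_i,b_j)$ and $c(a_i,b_j)c(b_i,a_j)$ are at most $32\varepsilon\theta_i\theta_j$. Now (6) gives $1\le128\beta^2\varepsilon=1/2$, a contradiction. $\square$

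**Corollary 17.** *Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing. Then $\gamma(\phi\circ d)$ is bounded over all metrics $d$ if and only if there is a constant $\beta$ with $\phi(2t)\le\beta\phi(t)$ for all $t>0$.*

*Proof.* If such a $\beta$ exists, Proposition 16 applies to $\phi\circ d$. Otherwise, for each $m$ choose $t>0$ with $\phi(2t)>m^2\phi(t)$. On $m+1$ points, give consecutive pairs distance $2t$ and all other pairs distance $t$. This is a metric, and the weights $\phi(2t)^{-1/2}$ make it an $(m,m^2)$-path. Apply Lemma 4. $\square$

### 5.4 Free near-duplicates

A hard cutoff destroys the equivalence even in one dimension, whatever costs are assigned above the cutoff.

**Corollary 18.** *Let $U=\mathbb R$, and suppose $D(x,y)=0$ exactly when $|x-y|\le1$. Then $\gamma(D)=\infty$.*

*Proof.* Fix $m$ and let $\delta=1/(m+2)$. Consider the sequence $a_0,z_0,a_1,z_1,\dots,a_m,z_m$, where

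$$a_j=j\delta,\qquad z_i=1+(i+\tfrac32)\delta.$$

The only positive costs are $D(a_j,z_i)$ with $j\le i+1$. These are links when $j\in\{i,i+1\}$ and chords when $j<i$.

Give $a_j$ weight $B\lambda^j$ and $z_i$ weight $\lambda^{-i}$. Choose $B$ so that all links are at least $1$ for every $\lambda\ge1$. As $\lambda\to\infty$, every chord tends to zero. Thus $\ell(D)=\infty$, and Lemma 4 applies. $\square$

## 6. CONCLUSIONS

Over arbitrary element weights and lists with duplicates, the generalized Kendall's tau and Spearman's footrule are equivalent exactly when the swap costs exclude long approximate induced paths. The triangle inequality is one way to exclude them, and a bound on the number of positive eigenvalues is another.

Two quantitative questions remain open. The best possible $g$ in Theorem 12 lies between a single and a triple exponential, and we do not know where. We also do not know whether $k$ positive eigenvalues imply $\gamma(D)=O(k)$. The example in Section 3.1 shows that this would be optimal.
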